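\documentclass[a4paper,11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\vnet}{v_{\mathrm{net}}}
\newcommand{\df}{\operatorname{def}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\title{Separation of Time Scales in Repeated Games:\\ Sharp Bounds and an Application in Information Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Delgosha, Gohari and Akbarpour found the payoff that can be guaranteed with high probability in a zero-sum repeated game in which a hidden state is frozen and the opponent's actions are seen at once. We ask how far these two assumptions can be relaxed. In our finite games, the opponent controls $h$-bit parameters whose rates of change and observation delays are set by $r$ nested time scales $L_1,\dots,L_r$. When the scales separate, the guarantee converges to an infimum over the correlations that $r$ independent sources can produce in a network. Our main result says how much separation this takes in the worst case. For fixed $r$ and fixed accuracy, it suffices that each ratio $L_{t+1}/L_t$ be a large constant times $h^{\binom{r-1}{t}}$. If one ratio is only a small constant times this quantity, there is a win--lose game whose limiting guarantee is close to $1$ and whose actual guarantee is close to $0$. We also find the capacity, with secret shared randomness and separated scales, of the corresponding compound arbitrarily varying channel.
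\end{abstract}

\section{Introduction}

Suppose that Alice plays a zero-sum game repeatedly against Bob, and that her payoff table depends on a state she cannot see. Delgosha, Gohari and Akbarpour \cite{DGA} showed that the payoff she can guarantee with high probability is her best-response payoff against the worst \emph{product} distribution of the state and Bob's action. Bob may know the state, but he cannot keep his actions correlated with it, because Alice would learn from them. This relies on having two time scales that are far apart: the state never changes, and actions are seen after one stage.

A third time scale changes the nature of the answer. Suppose that Bob controls four bits over $n$ stages. The bits $b_1$ and $b_2$ may change freely; Alice sees $b_1$ after one stage and $b_2$ after $\sqrt n$ stages. She never sees $b_3$ or $b_4$; the bit $b_3$ changes fewer than $\sqrt n$ times, and $b_4$ is frozen. At each stage Alice guesses $b_1$ and $b_4$, and receives
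\begin{equation}\label{eq:chsh}
\tfrac13\big(\mathbf 1[a_1=b_1]+\mathbf 1[a_4=b_4]+\mathbf 1[b_2\oplus b_3\ne b_1b_4]\big).
\end{equation}
The reasoning of \cite{DGA} suggests minimizing over the distributions in which $b_1$ is independent of $(b_3,b_4)$, and $(b_1,b_2)$ is independent of $b_4$. This gives $1/3$. The true guarantee is $5/12$ (Example~\ref{ex:chsh}), because the separation of time scales also forces Bob to obey a Bell inequality.

\textbf{Motivation from information theory:} The compound arbitrarily varying channel (AVC) of \cite{DGA} has one slowly fading state and one fast jamming input. A jammer may have several controls, such as its position, its antenna pattern and its waveform, which move at different speeds and take different times to detect. We would like a capacity formula for this situation. We would also like to know how different the time scales must be before formulas of this kind can be trusted.

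\textbf{Our contribution:} We consider $r$ time scales $L_1,\dots,L_r$, each dividing the next, and parameters of $h$ bits each. Theorem~\ref{thm:upper} identifies the limiting guarantee. Since only $O(h)$ bits are hidden at any stage, one might expect ratios $L_{t+1}/L_t$ of order $h$ to bring the guarantee close to its limit. This is false for every $r\ge3$. For fixed $r$ and fixed accuracy, and in the worst case over games with payoffs in $[0,1]$, the ratio required between levels $t$ and $t+1$ is
\[
\Theta\Big(h^{\binom{r-1}{t}}\Big).
\]
The exponents are $(2,1)$ for three scales, $(3,3,1)$ for four, and $(4,6,4,1)$ for five. The largest one grows like $2^r/\sqrt r$. The lower bound, Theorem~\ref{thm:lower}, shows that a shortfall in one ratio can cost almost the whole payoff, however large the other ratios are. We do not optimize the dependence of the constants on $r$ and on the accuracy.

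\textbf{Related work:} The closest work is \cite{DGA}, whose formula for two scales also follows from Blackwell's approachability theorem \cite{Bla}. The learning argument goes back to Aumann and Maschler \cite{AM}. Neyman \cite{Ney} found its sharp dependence on the number of states; see also \cite{San}. Games with one changing hidden state are studied in \cite{Ren,CRRV}, prediction with delay in \cite{WO}, and adaptive input distributions for AVCs in \cite{LF}. We know of no earlier formula or bound for three or more scales.

Correlations generated by independent sources were studied in \cite{BGP,Fri}, where they model spatially separated parties. The description of a Bell test by four variables on a path can be found in \cite{Fri}, and \eqref{eq:chsh} is built from \cite{CHSH,PR}. Our upper bound is a nested, sequential version of the technique of conditioning on a few random samples \cite{Mon,RT,BH}. The exponent $2$ for three scales has a counterpart in two-prover free games \cite{BH,AIM}. Our lower bound uses the sum-check protocol \cite{LFKN} in its tensor code form \cite{Mei}, together with the idea of using one prover to bind another \cite{BGKW}.

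\textbf{Organization:} Section~\ref{sec:def} defines the game, and Section~\ref{sec:review} recalls the case of two scales. Section~\ref{sec:main} states and proves the two bounds. Section~\ref{sec:avc} treats the channel.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $[s,d]=\{s,\dots,d\}$ and $B_{[n]}=(B_1,\dots,B_n)$. The conditional law of $B$ given $O$, which is a random distribution, is $P_{B|O}$. Distances between distributions are in total variation. Logarithms are to base $2$.

\section{Definitions and Problem Statement}\label{sec:def}

Fix $r\ge2$ and positive integers $L_1\mid L_2\mid\dots\mid L_r\mid n$. We call the elements of $[r]$ \emph{levels}, and we put $m_t=L_{t+1}/L_t$. For each level $t$, the $n$ stages are divided into consecutive \emph{$t$-blocks} of length $L_t$. The game has the following ingredients.
\begin{itemize}
\item Alice has a finite action set $\mathcal A$. Bob's action $b=(b^J)$ has one \emph{component} for each interval $J=[s,d]\subseteq[r]$. Each component takes at most $2^h$ values, where $h\ge1$. Some components may be trivial.
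\item The component $[s,d]$ must change its value fewer than $n/L_s$ times. Bob chooses when. A sequence $b_{[n]}$ that obeys these constraints is \emph{admissible}.
\item The players move simultaneously. Bob sees the whole past. Alice sees the component $[s,d]$ with delay $L_d$. Thus at stage $i$ she knows only her own past actions and
\[
O_i=\big(B_j^{[s,d]}:\ [s,d]\subseteq[r],\ 1\le j\le i-L_d\big).
\]
\item Alice's payoff is $\sigma_n=\frac1n\sum_i g(A_i,B_i)$, where $g$ takes values in $[0,1]$.
\end{itemize}

For a law $P$ of Bob's action, let $\phi(P)=\max_a\E_P\,g(a,B)$. Define
\begin{equation}\label{eq:V}
V=\min_\mu\frac1n\sum_{i=1}^n\E_\mu\,\phi(P_{B_i|O_i}),
\end{equation}
where $\mu$ ranges over the laws on admissible sequences.

\begin{lem}\label{lem:V}
Let $0<\eta\le1$. Alice has a strategy with $\PP(\sigma_n<V-\eta)\le\exp(-2n\eta^2)$ against every strategy of Bob. Bob has a strategy with $\PP(\sigma_n<V+\eta)\ge\eta/2$ against every strategy of Alice.
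\end{lem}
\begin{proof}
Let Alice draw $A_i$ from a mixed action $\alpha_i(O_i)$. The quantity $\frac1n\sum_ig(\alpha_i(o_i),b_i)$ is linear in $\alpha$, and the maximum of its $\mu$-expectation is the average in \eqref{eq:V}. By the minimax theorem, some $\alpha$ makes it at least $V$ for every admissible sequence. The first claim follows from the Azuma--Hoeffding inequality for the martingale differences $g(A_i,B_i)-g(\alpha_i(O_i),B_i)$.

If Bob draws $B_{[n]}$ in advance from a minimizing $\mu$, then $A_i$ and $B_i$ are independent given $O_i$. Hence $\E\sigma_n\le V$, and Markov's inequality gives the second claim.
\end{proof}

So if $n\to\infty$ and $V\to v$, then $v$ is the supremum of the payoffs that Alice can guarantee with high probability, in both the strong and the weak sense of \cite{DGA}. We will compare $V$ with a quantity that does not involve time.

\begin{definition}
Let $\mN$ be the set of laws of Bob's action that can be written as
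\[
B^J=\psi^J(\Lambda_\ell:\ell\in J)\qquad\text{for every interval }J,
\]
where the \emph{sources} $\Lambda_1,\dots,\Lambda_r$ are independent and finitely valued, and the $\psi^J$ are functions. Put $\vnet=\inf_{P\in\mN}\phi(P)$.
\end{definition}

\section{Review of results for two time scales}\label{sec:review}

Take $r=2$, $L_1=1$ and $L_2=n$, and let the component $[1,2]$ be trivial. Then $B^{[2,2]}$ is a frozen hidden state and $B^{[1,1]}$ is an ordinary action. This is the auxiliary game $\Omega_n$ to which \cite{DGA} reduces the problem with side information. The set $\mN$ consists of the product laws. Therefore $\vnet=\min_p\mathfrak u(p)$, where $\mathfrak u(p)$ is the value of the payoff table averaged over a state with law $p$. This is the formula of \cite[Theorem 2]{DGA} for an uninformed Alice.

Neyman \cite{Ney} showed that with $2^h$ states and one informed player, the $n$-stage value is within $O(\sqrt{h/n})$ of its limit, and that this order is tight for $h\le n$. This corresponds to the exponent $\binom11=1$ below. Our proofs do not use these results.

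\section{Guarantees with Several Time Scales}\label{sec:main}

\begin{thm}\label{thm:upper}
Every game satisfies $V\le\vnet$. For every $r\ge2$ and $0<\epsilon<1$ there is $C_0=C_0(r,\epsilon)$ such that $V\ge\vnet-\epsilon$ whenever
\begin{equation}\label{eq:sep}
m_t\ge C_0\,h^{\binom{r-1}{t}}\qquad\text{for all }t\in[r-1].
\end{equation}
\end{thm}

\begin{thm}\label{thm:lower}
For every $r\ge2$, $t\in[r-1]$ and $0<\epsilon<1$ there is $c_0>0$ with the following property. For all large $h$ there is a stage game with $h$-bit components and payoffs in $\{0,1\}$ such that $\vnet\ge1-\epsilon$, while
\[
V\le\epsilon\qquad\text{whenever}\qquad m_t\le c_0\,h^{\binom{r-1}{t}}.
\]
This holds for all values of $n$ and of the other ratios.
\end{thm}

Neither theorem restricts the size of the finite set $\mathcal A$.

\begin{example}\label{ex:chsh}
The game \eqref{eq:chsh} has scales $(1,\sqrt n,n)$, with $n$ a square. Its bits $b_1,b_2,b_3,b_4$ are the components $[1,1]$, $[1,2]$, $[2,3]$, $[3,3]$. Alice can always get $1/3$ by guessing. If $B_1,B_2,B_4$ are independent fair bits and $B_3=B_2\oplus B_1B_4$, then both independence relations of the introduction hold, and $\phi=1/3$.

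Now let $P\in\mN$. The bits $B_1$ and $B_4$ are independent. Let $p,p'\ge1/2$ be the probabilities of their more likely values. We claim that $B_2\oplus B_3\ne B_1B_4$ with probability at least $(1-p)(1-p')$. We may assume that $p,p'<1$. Independently draw $\Lambda_2$, one copy of $\Lambda_1$ conditioned on each value of $B_1$, and one copy of $\Lambda_3$ conditioned on each value of $B_4$. The four resulting equations $B_2\oplus B_3=B_1B_4$ add up to $0=1$, so one of them fails. Hence the four conditional failure probabilities sum to at least $1$, and the claim follows. Therefore
\[
3\phi(P)\ge p+p'+(1-p)(1-p')=1+pp'\ge5/4.
\]
Equality holds for fair $B_1,B_4$ and $B_2=B_3=0$. Thus $\vnet=5/12$.
\end{example}

Both proofs use the exponents
\[
e([s,d])=\binom{(s-1)+(r-d)}{s-1}.
\]
They equal $1$ if $s=1$ or $d=r$, and otherwise they satisfy
\begin{equation}\label{eq:pascal}
e([s,d])=e([s-1,d])+e([s,d+1]).
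\end{equation}
Note that $e([t+1,t+1])=\binom{r-1}{t}$.

\subsection{Proof of Theorem \ref{thm:upper}}

Since $\phi$ is $1$-Lipschitz, the theorem follows from two propositions.

\begin{prop}\label{prop:bob}
For every $P\in\mN$ there is a law on admissible sequences under which each $B_i$ has law $P$ and is independent of $O_i$.
\end{prop}

\begin{prop}\label{prop:alice}
There is $C_0(r,\epsilon)$ such that, if \eqref{eq:sep} holds, every law on admissible sequences satisfies
\[
\frac1n\sum_{i=1}^n\E\operatorname{dist}(P_{B_i|O_i},\mN)\le\epsilon.
\]
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:bob}]
Draw $\Lambda_\ell$ afresh in every $\ell$-block, and apply the functions $\psi^J$ to the current draws. The component $[s,d]$ is constant on $s$-blocks, so the sequence is admissible. If $j\le i-L_d$, then $j$ and $i$ lie in different $\ell$-blocks for every $\ell\le d$. Hence $O_i$ involves none of the draws that are current at stage $i$.
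\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:alice}]
We attach to each component a record of a few past values of faster components. These records will supply the sources. Let $K=9r^2/\epsilon^2$. Put $h_{s,d}=h$ if $s=1$ or $d=r$, and otherwise
\[
h_{s,d}=h+Kh_{s,d+1}\sum_{s'<s}h_{s',d}.
\]
The exponent $e([s,d])$ is nondecreasing in $s$. So \eqref{eq:pascal} and downward induction on $d-s$ give $h_{s,d}=O_{r,\epsilon}(h^{e([s,d])})$. Choose $C_0$ so that \eqref{eq:sep} implies
\begin{equation}\label{eq:room}
m_{s-1}\ge4K^2h_{s,s}\qquad(2\le s\le r).
\end{equation}

\emph{Windows.} Let $T_1=1$. For $s\ge2$, let $T_s$ be the largest power of two that is at most $L_s/K$. Divide $[n]$ into consecutive \emph{$s$-windows} of length $T_s$, of which the last may be shorter. These partitions are nested, and there are at most $2n/T_s$ windows of level $s$. Let $\hat B_i^{[s,d]}$ be the value of $B^{[s,d]}$ at the first stage of the $s$-window containing $i$. By admissibility,
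\begin{equation}\label{eq:hat}
\#\{i:\hat B_i\ne B_i\}\le r^2n/K.
\end{equation}

\emph{Records.} Let the variables $\xi_{s,i}$ be uniform on $[0,1]$, independent of each other and of $B_{[n]}$. For $2\le s\le d\le r$, call stage $i$ \emph{$(s,d)$-marked} if
\[
\xi_{s,i}\le\delta_{s,d}:=Kh_{s,d}/T_s.
\]
Since $h_{s,d}\ge h_{s,d+1}$, an $(s,d+1)$-marked stage is also $(s,d)$-marked. By \eqref{eq:room}, $\delta_{s,d}L_{s-1}\le1/2$.

Put $U_i^{[s,d]}=\hat B_i^{[s,d]}$ if $s=1$ or $d=r$. Otherwise, let $U_i^{[s,d]}$ consist of $\hat B_i^{[s,d]}$ and all the variables $U_j^{[s',d]}$ for which $s'<s$ and $j<i$ is an $(s,d+1)$-marked stage in the $s$-window of $i$.

All entropies and mutual informations below are computed for fixed $\xi$, so they are functions of $\xi$. The records have three properties.
\begin{enumerate}
\item[(a)] The definition of $U_j^{[s,d]}$ involves only marks at stages before $j$. Its value is determined by $O_i$ if $i\ge j+L_d$.
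\item[(b)] If $j\le i$ lie in the same $s$-window, then $U_i^{[s,d]}$ determines $U_j^{[s,d]}$.
\item[(c)] $\E_\xi H(U_i^{[s,d]})\le h_{s,d}$.
\end{enumerate}
The first two follow from the definition. Property (c) is clear if $s=1$ or $d=r$. Otherwise, use induction on $s$. By (a), the mark at $j$ is independent of $H(U_j^{[s',d]})$. Subadditivity therefore bounds the expectation by $h+T_s\delta_{s,d+1}\sum_{s'<s}h_{s',d}=h_{s,d}$.

\emph{Conditional independence.} For $J=[s,d]$, define
\[
G_i^J=\big(O_i,\ (U_i^{J'})_{J'\subsetneq J}\big),\qquad
Z_i^J=\big(U_i^{[s',d']}\big)_{s'<s,\ d'<d},\qquad
D_i^J=I(U_i^J;Z_i^J\mid G_i^J).
\]
We claim that
\begin{equation}\label{eq:pin}
\frac1n\sum_i\E_\xi D_i^J\le\frac4K.
\end{equation}
If $s=1$, then $Z_i^J$ is empty. So let $s\ge2$, and fix an $s$-window $W$ with last stage $w$. Call $j\in W$ \emph{isolated} if it is $(s,d)$-marked and none of the next $L_{s-1}-1$ stages is. This event has probability at least $\delta_{s,d}/2$. By (a), it is independent of $D_j^J$.

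Let $j<i$ be isolated stages of $W$. We check that $G_i^J$ determines $(G_j^J,Z_j^J)$. It determines $G_j^J$ by (b) and the nesting of the windows. Consider an entry $U_j^{[s',d']}$ of $Z_j^J$. If $d'<s$, it is determined by $O_i$, because $i\ge j+L_{s-1}$. If $s\le d'<d$, then $j$ is $(s,d'+1)$-marked, so the entry is part of $U_i^{[s,d']}$.

Using (b) and then telescoping, we obtain
\[
\sum_{j\text{ isolated}}D_j^J\le\sum_{j\text{ isolated}}\Big(H(U_w^J\mid G_j^J)-H(U_w^J\mid G_j^J,Z_j^J)\Big)\le H(U_w^J).
\]
Taking expectations and using (c) gives $\sum_{j\in W}\E_\xi D_j^J\le2h_{s,d}/\delta_{s,d}=2T_s/K$. Summing over the windows proves \eqref{eq:pin}.

\emph{Constructing the sources.} Fix $\xi$, $i$ and a value of $O_i$. Let $P$ be the conditional law of $U_i=(U_i^J)_J$, and put
\[
Q(u)=\prod_JP\big(u^J\mid(u^{J'})_{J'\subsetneq J}\big),
\]
where undefined conditional laws are chosen arbitrarily. Under $Q$, we can generate $U^J$ from the variables of the proper subintervals of $J$ and an independent, finitely valued noise. Place the noise for $[s,d]$ in $\Lambda_s$. Then $U^J$ is a function of $(\Lambda_\ell)_{\ell\in J}$. Thus the $Q$-law of $\hat B_i$ belongs to $\mN$.

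Order the intervals by increasing $d$, and for equal $d$ by decreasing $s$. The intervals preceding $J$ are exactly its proper subintervals and those that appear in $Z_i^J$. By the chain rule, the average of the divergence $D(P\|Q)$ over $O_i$ is $\sum_JD_i^J$. Pinsker's and Jensen's inequalities, together with \eqref{eq:hat} and \eqref{eq:pin}, now give
\[
\frac1n\sum_i\E\operatorname{dist}(P_{B_i|O_i},\mN)\le\frac{r^2}{K}+\sqrt{\frac{4r^2}{K}}\le\epsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Fix $r,t,\epsilon$, and write $e=\binom{r-1}{t}$. We construct a game in which Bob must display a symbol that Alice cannot predict, and must certify that it is a specified entry of a table chosen at level $t+1$. With independent sources he cannot do both. In the repeated game he can, by displaying a new entry in each $t$-block until the table runs out. The main task is to certify a table with about $h^e$ entries using components of only $h$ bits.

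\subsubsection{The game}
Let $q\ge3$ be a prime, to be chosen in terms of $r,t,\epsilon$. By the Gilbert--Varshamov bound for linear codes, there is $\rho=\rho(q)>0$ with the following property. For all large $N$, some linear code $\mathcal C\subseteq\F_q^N$ has dimension $k\ge\rho N$ and has at most $2N/q$ zeros in each nonzero codeword. We view codewords as functions on $[N]$. After permuting the coordinates, restriction to $[k]$ is a bijection from $\mathcal C$ to $\F_q^k$.

A \emph{point} is a tuple of levels $p\in[r]^e$. A \emph{line} $\lambda$ is a point with one entry erased, and the erased coordinate is called \emph{free}. Filling it with $\ell$ gives the point $\lambda[\ell]$. The \emph{home} of $\lambda$ is the smallest interval that contains $t+1$ and the $e-1$ entries of $\lambda$. Bob's action consists of
\begin{itemize}
\item a position $x_{j,\ell}\in[N]$ for each $j\in[e]$ and $\ell\in[r]$, stored in the component $[\ell,\ell]$;
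\item a symbol $y\in\F_q$, stored in $[t,t]$;
\item a symbol $w_p\in\F_q$ for each point $p$, stored in $[1,r]$;
\item a codeword $f_\lambda\in\mathcal C$ for each line $\lambda$, stored in the home of $\lambda$.
\end{itemize}
Each component has at most $C_1N$ bits, where $C_1$ depends only on $r$ and $q$. We take $N=\lfloor h/C_1\rfloor$. The action is \emph{consistent} if $y=w_{(t,\dots,t)}$ and
\begin{equation}\label{eq:test}
f_\lambda(x_{j,\ell})=w_{\lambda[\ell]}\qquad\text{for every line $\lambda$, with free coordinate $j$, and every }\ell\in[r].
\end{equation}

Write $\mathbf z=(x_{j,t})_{j\in[e]}$. The \emph{challenges} are the positions $x_{j,\ell}$ with $\ell\ne t$, and the symbol $y$. The level of $x_{j,\ell}$ is $\ell$, and the level of $y$ is $t$. Let $\mathbf c$ be the tuple of all challenges.

An action of Alice is a set $a$ of pairs $(\mathbf z,\mathbf c)$ that, for each $\mathbf z$, contains at most an $\epsilon$ fraction of the possible $\mathbf c$. Her payoff is $1$ if Bob's action is inconsistent or if $(\mathbf z,\mathbf c)\in a$. Otherwise it is $0$.

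\subsubsection{Bob's strategy when the ratio is small}
\begin{prop}\label{prop:small}
If $m_t\le k^e$, then $V\le\epsilon$.
\end{prop}
\begin{proof}
In each $(t+1)$-block, Bob draws a fresh uniform element $F:[N]^e\to\F_q$ of the tensor code $\mathcal C^{\otimes e}$. Fixing all but one argument of $F$ gives a word of $\mathcal C$, and the values of $F$ on $[k]^e$ are independent and uniform. Over the $m_t$ successive $t$-blocks, $\mathbf z$ runs through a fixed list of distinct elements of $[k]^e$. For $\ell\ne t$, the positions $x_{j,\ell}$ are drawn uniformly and independently in each $\ell$-block. Bob sets
\[
w_p=F(x_{1,p_1},\dots,x_{e,p_e}),\qquad y=F(\mathbf z).
\]
He obtains $f_\lambda$ from $F$ by setting each non-free argument $j$ to $x_{j,\lambda_j}$. These actions are consistent. The component $[s,d]$ is constant on $s$-blocks, so the sequence is admissible.

Regard $F$ as a draw of level $t+1$. Each component $J\ne[t,t]$ depends only on draws whose levels lie in $J$. As in Proposition~\ref{prop:bob}, Alice's observations of it involve no current draw. The component $[t,t]$ has shown her the current $F$ only at earlier elements of the list. Hence, given $O_i$, the current $\mathbf c$ is uniform, while $\mathbf z$ is deterministic. Every action of Alice has conditional expected payoff at most $\epsilon$.
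\end{proof}

\subsubsection{Alice's payoff against independent sources}
\begin{prop}\label{prop:large}
If $q$ is large enough in terms of $r,t,\epsilon$, then $\vnet\ge1-\epsilon$.
\end{prop}

We prepare the proof with two lemmas. Fix $P\in\mN$, with sources $\omega=(\Lambda_1,\dots,\Lambda_r)$. Let $\kappa$ be the number of challenges divided by $\epsilon$. Call the value of a challenge \emph{heavy} if its conditional probability, given all other entries of $(\mathbf z,\mathbf c)$, exceeds $\kappa$ times its probability under the uniform law. When the condition has probability zero, no value is heavy. For fixed other entries, at most a $1/\kappa$ fraction of the values are heavy. So the set $a$ of pairs in which some challenge is heavy is an action of Alice. Let $G$ be the set of $\omega$ for which $g(a,B)=0$. We must show that $\PP(G)\le\epsilon$.

For a challenge $c$ of level $\ell$, form $\omega^c$ from $\omega$ as follows. Replace $\Lambda_\ell$ by a conditionally independent copy, given the entries of $(\mathbf z,\mathbf c)$ stored in $[\ell,\ell]$ other than $c$. Then $\omega^c$ has the law of $\omega$, and no entry of $(\mathbf z,\mathbf c)$ other than $c$ changes. Since the sources are independent, the law of $c(\omega^c)$ given $\omega$ is the conditional law used to define heavy values. For a part $X$ of Bob's action, put
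\[
\df_c(X)=\PP\big(\omega\in G,\ \omega^c\in G,\ X(\omega)\ne X(\omega^c)\big).
\]
We call $X$ \emph{$c$-stable} if $\df_c(X)\to0$ as $q\to\infty$, uniformly over $N$, $\mathcal C$, $P$ and the representation of $P$. This makes sense because the index sets of points, lines and challenges depend only on $r$ and $t$.

\begin{lem}\label{lem:rules}
Let $c$ be a challenge, let $\lambda$ be a line with free coordinate $j$, and let $\ell\in[r]$.
\begin{enumerate}
\item[(i)] If the level of $c$ is outside the home of $\lambda$, then $f_\lambda$ is $c$-stable.
\item[(ii)] If $f_\lambda$ is $c$-stable and $c$ is not the challenge $x_{j,\ell}$, then $w_{\lambda[\ell]}$ is $c$-stable.
\item[(iii)] Suppose that $\ell$ differs from $t$ and from the level of $c$. If $f_\lambda$ is $x_{j,\ell}$-stable and $w_{\lambda[\ell]}$ is $c$-stable, then $f_\lambda$ is $c$-stable.
\end{enumerate}
\end{lem}
\begin{proof}
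In (i), $f_\lambda$ does not depend on the source that is replaced. Part (ii) holds because \eqref{eq:test} is satisfied on $G$.

For (iii), write $f=f_\lambda$, $x=x_{j,\ell}$ and $w=w_{\lambda[\ell]}$. The replacements for $c$ and $x$ concern different sources. Draw one new copy of each, independently, and form $\omega,\omega^c,\omega^x,\omega^{cx}$. The pair $(\omega^x,\omega^{cx})$ has the law of $(\omega,\omega^c)$, and $(\omega^c,\omega^{cx})$ has the law of $(\omega,\omega^x)$.

Let $\mathcal E$ be the event in the definition of $\df_c(f)$, and let $\mathcal E'$ be the same event for $(\omega^x,\omega^{cx})$. Condition on all sources and copies of levels other than $\ell$, and on the positions of level $\ell$ other than $x$. Then $\mathcal E$ and $\mathcal E'$ are independent and equally likely. By Jensen's inequality, $\PP(\mathcal E\cap\mathcal E')\ge\df_c(f)^2$.

On $\mathcal E\cap\mathcal E'$, all four tuples lie in $G$. After removing from this event a part of probability at most $2\df_x(f)+\df_c(w)$, we also have
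\[
f(\omega)=f(\omega^x),\qquad f(\omega^c)=f(\omega^{cx}),\qquad w(\omega^x)=w(\omega^{cx}).
\]
By \eqref{eq:test}, the nonzero codeword $f(\omega)-f(\omega^c)$ then vanishes at the position $x(\omega^x)=x(\omega^{cx})$. This value is not heavy, because $\omega^x\in G$. Given $(\omega,\omega^c)$, the codeword has at most $2N/q$ zeros, and each value that is not heavy has probability at most $\kappa/N$. Therefore
\[
\df_c(f)^2\le2\df_x(f)+\df_c(w)+2\kappa/q.\qedhere
\]
\end{proof}

We say that $\lambda$ \emph{uses} the positions $x_{j,\lambda_j}$, where $j$ ranges over its non-free coordinates.

\begin{lem}\label{lem:tokens}
Let $J=[s,d]$ contain $t+1$. Let $\theta\in\{s-1,d+1\}$ be a level such that $t\in J\cup\{\theta\}$. Suppose that all entries of a line $\lambda$ lie in $J\cup\{\theta\}$, and that fewer than $e(J)$ of them equal $\theta$. Then $f_\lambda$ is $c$-stable for every challenge $c$ of level $\theta$ that $\lambda$ does not use.
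\end{lem}
\begin{proof}
We use downward induction on $|J|$. Let $\nu<e(J)$ be the number of entries equal to $\theta$. If $\nu=0$, apply Lemma~\ref{lem:rules}(i). This covers the cases $s=1$ and $d=r$, and so it starts the induction.

Otherwise, $J$ has a second adjacent level $\theta'$, and $\theta'\ne t$. Put $J_1=J\cup\{\theta\}$ and $J_2=J\cup\{\theta'\}$. By \eqref{eq:pascal}, $e(J)=e(J_1)+e(J_2)$. We move coordinates from $\theta$ to $\theta'$ one at a time. Let $j_0$ be the free coordinate of $\lambda$, and let $j_1,\dots,j_\nu$ be the coordinates with entry $\theta$. For $0\le u\le\nu$, let $\lambda^u$ be the line with
\[
\text{entry $\theta'$ at }j_0,\dots,j_{u-1},\qquad j_u\text{ free},\qquad\text{entry $\theta$ at }j_{u+1},\dots,j_\nu,
\]
whose other entries are those of $\lambda$. Thus $\lambda^0=\lambda$, and none of these lines uses $c$.

Let $u^*=\min\{\nu,e(J_1)\}$. The line $\lambda^{u^*}$ has $\nu-u^*<e(J_2)$ entries equal to $\theta$. By the induction hypothesis for $(J_2,\theta)$, its codeword is $c$-stable.

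Now let $u<u^*$, and suppose that $f_{\lambda^{u+1}}$ is $c$-stable. Consider the point $p=\lambda^{u+1}[\theta]=\lambda^u[\theta']$. Since $\lambda$ uses $x_{j_{u+1},\theta}$ and does not use $c$, Lemma~\ref{lem:rules}(ii) shows that $w_p$ is $c$-stable. The line $\lambda^u$ has $u<e(J_1)$ entries equal to $\theta'$, and it does not use $x_{j_u,\theta'}$. By the induction hypothesis for $(J_1,\theta')$, its codeword is $x_{j_u,\theta'}$-stable. Lemma~\ref{lem:rules}(iii) now shows that $f_{\lambda^u}$ is $c$-stable. Descending to $u=0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:large}]
Apply Lemma~\ref{lem:tokens} with $J=[t+1,t+1]$, $\theta=t$ and $c=y$, to a line whose $e-1$ entries all equal $t$. By Lemma~\ref{lem:rules}(ii), $w_{(t,\dots,t)}$ is $y$-stable. On $G$ this symbol equals $y$, and the value of $y$ is not heavy. Using Jensen's inequality as before,
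\[
\PP(G)^2\le\PP(\omega,\omega^y\in G)\le\df_y(w_{(t,\dots,t)})+\PP\big(\omega\in G,\ y(\omega^y)=y(\omega)\big)\le\df_y(w_{(t,\dots,t)})+\frac\kappa q.
\]
The right side tends to zero uniformly as $q\to\infty$. So for large $q$, every $P\in\mN$ satisfies $\phi(P)\ge1-\PP(G)\ge1-\epsilon$.
\end{proof}

Fix $q$ as in Proposition~\ref{prop:large}. For large $h$ we have $k\ge\rho h/(2C_1)$. Propositions~\ref{prop:small} and~\ref{prop:large} therefore prove Theorem~\ref{thm:lower} with $c_0=(\rho/(2C_1))^e$. \qed

\section{An application to channels}\label{sec:avc}

The payoffs in Theorem~\ref{thm:lower} are $0$ or $1$, so they can serve as the indicators of unerased symbols in the adversarial erasure channel of \cite[Section 1]{DGA}. With enough separation, Alice can keep almost all symbols unerased. With one ratio below the threshold, Bob can erase almost all of them on average.

We now extend the capacity formula of \cite[Theorem 3]{DGA}. Fix a memoryless channel $W(y|x,b)$ with finite alphabets. A jammer chooses an admissible sequence $B_{[n]}$ and sees past channel inputs. The encoder sees $O_i$ before sending $X_i$. The decoder sees $Y_{[n]}$ and all values of the fastest components, namely those of the form $[1,d]$. The encoder and decoder share unlimited randomness, which is hidden from the jammer. A rate is achievable if the error probability can be made to vanish uniformly over the jammer's strategies.

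\begin{thm}
Along any sequence of blocklengths and nested scales in which $r$ is fixed and every $m_t\to\infty$, the capacity is
\[
C=\inf_{P\in\mN}\ \max_{\pi}\ I(X;Y\mid B),\qquad (B,X,Y)\sim P(b)\,\pi(x)\,W(y|x,b).
\]
\end{thm}

For the two scales of Section~\ref{sec:review}, this is the formula of \cite{DGA} for a fixed value of the encoder's side information.

\subsection{Converse}
Let the jammer follow Proposition~\ref{prop:bob} for some $P\in\mN$. Then $X_i$ is independent of $B_i$. Let $M$ be a uniform message of rate $R$, and let $\Theta$ be the shared randomness. If the error probability vanishes, Fano's inequality gives
\[
nR-o(n)\le I(M;Y_{[n]}\mid B_{[n]},\Theta)\le\sum_i\big(H(Y_i\mid B_i)-H(Y_i\mid X_i,B_i)\big)\le n\max_\pi I(X;Y\mid B).
\]
Taking the infimum over $P$ gives $R\le C$.

\subsection{Achievability}
Let $R<R'<C$, and let $g(\pi,b)$ be the mutual information of $W(\cdot|\cdot,b)$ under the input law $\pi$. It is bounded, continuous and concave in $\pi$. Hence $P\mapsto\max_\pi\E_Pg(\pi,B)$ is Lipschitz. By Proposition~\ref{prop:alice} and the minimax theorem for concave--convex functions, there are deterministic input laws $\pi_i=\pi_i(o_i)$ such that
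\begin{equation}\label{eq:rate}
\frac1n\sum_ig(\pi_i,b_i)\ge C-o(1)\qquad\text{uniformly over admissible }b_{[n]}.
\end{equation}

\textbf{Encoding:} The shared randomness consists of independent uniform variables $\zeta_{m,i}$, one for each message and stage. Choose a map $\chi$ such that $\chi(\pi,\zeta)$ has law $\pi$ when $\zeta$ is uniform. To send $M$, the encoder transmits $X_i=\chi(\pi_i(O_i),\zeta_{M,i})$.

\textbf{Decoding:} A \emph{candidate} is an admissible sequence $b_{[n]}$ that agrees with the components seen by the decoder. Each unseen component changes fewer than $n/L_2=o(n)$ times, so there are $2^{o(n)}$ candidates. A candidate determines the laws $\pi_i$, and hence the scores
\[
S(m,b_{[n]})=\sum_i\log\frac{W(Y_i\mid\chi(\pi_i,\zeta_{m,i}),b_i)}{\sum_x\pi_i(x)W(Y_i\mid x,b_i)}.
\]
A score is $-\infty$ if some numerator or denominator is zero. The decoder looks for the unique message whose score is at least $nR'$ for some candidate.

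\textbf{Analysis of error:} Take the true message and the true sequence. Given the past and $B_i$, the $i$-th term of the score has mean $g(\pi_i,B_i)$. Its second moment is bounded by a constant that depends only on the alphabets, since $u\log^2u$ is bounded on $[0,1]$. By \eqref{eq:rate} and Chebyshev's inequality for martingale differences, the true score is at least $nR'$ with probability $1-o(1)$.

For $m\ne M$, the variables $\zeta_{m,i}$ are independent of $(Y_{[n]},B_{[n]})$. Given these sequences, $2^{S(m,b_{[n]})}$ therefore has mean at most $1$ for every candidate. By Markov's inequality and a union bound, some wrong message passes with probability at most $2^{nR+o(n)-nR'}$, which tends to zero. \qed

\begin{thebibliography}{99}\small
\bibitem{DGA} P. Delgosha, A. Gohari and M. Akbarpour, High probability guarantees in repeated games: theory and applications in information theory, arXiv:1509.08571, 2015.
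\bibitem{Bla} D. Blackwell, An analog of the minimax theorem for vector payoffs, \emph{Pacific J. Math.} 6, 1956.
\bibitem{AM} R. Aumann and M. Maschler, \emph{Repeated Games with Incomplete Information}, MIT Press, 1995.
\bibitem{Ney} A. Neyman, The maximal variation of martingales of probabilities and repeated games with incomplete information, \emph{J. Theoret. Probab.} 26, 2013.
\bibitem{San} F. Sandomirskiy, Repeated games of incomplete information with large sets of states, arXiv:1205.6791.
\bibitem{Ren} J. Renault, The value of Markov chain games with lack of information on one side, \emph{Math. Oper. Res.} 31, 2006.
\bibitem{CRRV} P. Cardaliaguet, C. Rainer, D. Rosenberg and N. Vieille, Markov games with frequent actions and incomplete information---the limit case, \emph{Math. Oper. Res.} 41, 2016.
\bibitem{WO} M. Weinberger and E. Ordentlich, On delayed prediction of individual sequences, \emph{IEEE Trans. Inform. Theory} 48, 2002.
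\bibitem{LF} Y. Lomnitz and M. Feder, Universal communication over arbitrarily varying channels, arXiv:1102.0710.
\bibitem{BGP} C. Branciard, N. Gisin and S. Pironio, Characterizing the nonlocal correlations created via entanglement swapping, \emph{Phys. Rev. Lett.} 104, 2010.
\bibitem{Fri} T. Fritz, Beyond Bell's theorem: correlation scenarios, arXiv:1206.5115.
\bibitem{CHSH} J. Clauser, M. Horne, A. Shimony and R. Holt, Proposed experiment to test local hidden-variable theories, \emph{Phys. Rev. Lett.} 23, 1969.
\bibitem{PR} S. Popescu and D. Rohrlich, Quantum nonlocality as an axiom, \emph{Found. Phys.} 24, 1994.
\bibitem{Mon} A. Montanari, Estimating random variables from random sparse observations, \emph{Eur. Trans. Telecommun.} 19, 2008.
\bibitem{RT} P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, \emph{SODA}, 2012.
\bibitem{BH} F. Brand\~ao and A. Harrow, Quantum de Finetti theorems under local measurements with applications, \emph{STOC}, 2013.
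\bibitem{AIM} S. Aaronson, R. Impagliazzo and D. Moshkovitz, AM with multiple Merlins, \emph{CCC}, 2014.
\bibitem{LFKN} C. Lund, L. Fortnow, H. Karloff and N. Nisan, Algebraic methods for interactive proof systems, \emph{J. ACM} 39, 1992.
\bibitem{Mei} O. Meir, IP = PSPACE using error-correcting codes, \emph{SIAM J. Comput.} 42, 2013.
\bibitem{BGKW} M. Ben-Or, S. Goldwasser, J. Kilian and A. Wigderson, Multi-prover interactive proofs: how to remove intractability assumptions, \emph{STOC}, 1988.
\end{thebibliography}
\end{document}
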